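\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\Q{\mathbb Q}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}
\def\cK{{\mathcal K}}
\def\one{{\bf 1}}

\newtheorem{mydef}{Definition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myeg}{Example}

\title{Asymmetric Choice Petri Nets and Product Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Take a non-weighted and weakly reversible Petri net with constant firing
rates. Mairesse and Nguyen proved that if it is free-choice, then it has
deficiency zero, hence a product form, and that it behaves as a Jackson
network. We determine how far the free-choice assumption can be relaxed. The
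first conclusion holds for asymmetric choice nets, and for no larger
hereditary class defined by a condition on input bags. The second one fails
for asymmetric choice nets: their markings are integer flows in a graph, and
their normalising constant is \#P-hard to compute, even for live and safe
nets. We then exhibit a sharp threshold. Among weakly reversible nets of
deficiency zero, reachability and ergodicity are decidable in polynomial time
if one place is exempted from the asymmetric choice condition, and they are
EXPSPACE-hard if two places are.
\end{abstract}

\section*{Introduction}

A Markovian Petri net which is weakly reversible and has deficiency zero has a
product form invariant measure, whatever its rates. This comes from results of
Kelly~\cite{Kel} and Feinberg~\cite{Fei}, see \cite{ACK,MN}, and was obtained
in an equivalent form by Haddad, Moreaux, Sereno and Silva~\cite{HMSS}. To use
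the measure, one still has to know its support, whether its mass is finite,
and what this mass is.

\medskip

Mairesse and Nguyen~\cite{MN} compared this theory with the classical
hierarchy of Petri nets. For a weakly reversible free-choice net, they reached
two conclusions. First, the deficiency is automatically zero. Second, the net
reduces to a generalized state machine, that is, to a Jackson network, for
which the three questions above have classical answers.

\medskip

What remains of these conclusions beyond free-choice nets?

\medskip

The next class in the hierarchy is that of asymmetric choice nets, see
\cite{DE}. We show that the first conclusion extends to this class, and to no
larger class of the same kind (Theorem~\ref{th-largest}). The second
conclusion fails. The reachable markings of a weakly reversible asymmetric
choice net are integer flows in a graph (Theorem~\ref{th-flows}). An
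equivalent state machine may need $n!$ places when the net has $O(n^2)$, and
the normalising constant is \#P-hard (Theorem~\ref{th-perm}).

\medskip

Our main result locates the point at which the other two questions become
intractable. Consider non-weighted, weakly reversible nets of deficiency zero,
with constant rates, and exempt $k$ places from the asymmetric choice
condition. For $k\leq 1$, reachability and ergodicity are decidable in
polynomial time (Theorem~\ref{th-one}). For $k=2$, both are EXPSPACE-hard
(Theorem~\ref{th-two}). The separation needs no complexity assumption.

\medskip

The closest earlier works are \cite{HMN,BHJ}. Haddad, Mairesse and
Nguyen~\cite{HMN} prove, for weakly reversible nets of deficiency zero with
arbitrary choice structure, that coverability is EXPSPACE-complete and that
reachability is PSPACE-complete in the safe case. They also introduce a
tractable class of layered nets, the $\Pi^3$-nets, which Bouyer, Haddad and
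Jug\'e~\cite{BHJ} extend to unbounded systems. For live $\Pi^3$-nets,
reachability and ergodicity are polynomial and the normalising constant is
pseudo-polynomial; without liveness, reachability is NP-hard. Our tractable
classes behave differently, since liveness is not needed and the normalising
constant is hard. It is also noted in \cite{HMN} that the known product form
classes whose reachable markings are characterized by linear invariants all
amount to queueing networks. Live and weakly reversible asymmetric choice nets
have such a characterization.

\section{Model}

\subsection{Markovian Petri nets}

A Petri net has finite sets $\cP$ of places and $\cT$ of transitions, and an
initial marking $M_0\in\N^\cP$. A transition $t$ is a pair of distinct vectors
$I(t),O(t)\in\N^\cP$, its input and output {\em bags}, written
$I(t)\rightarrow O(t)$. It may fire in a marking $M\geq I(t)$, leading to
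$M-I(t)+O(t)$. The set $\cR(M_0)$ of reachable markings, with an arc for each
firing, is the {\em marking graph}. The net is {\em safe} if
$\cR(M_0)\subset\{0,1\}^\cP$, and {\em live} if every transition can
eventually fire from every reachable marking. We identify a place with its
unit vector, and we discard places occurring in no bag.

The bags are also called {\em complexes}. The {\em reaction graph} has the
complexes as nodes and the transitions as arcs. Its connected components are
the {\em linkage classes}. The net is {\em weakly reversible (WR)} if they are
all strongly connected. This holds for {\em symmetric} nets, in which the
reverse of each transition is a transition. In a WR net, reachability is an
equivalence relation, denoted by $\sim$, and $F+C\sim F+C'$ whenever
$F\in\N^\cP$ and $C,C'$ lie in the same linkage class.

Let $N$ be the matrix with columns $O(t)-I(t)$, let $A$ be the node-arc
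incidence matrix of the reaction graph, and let $Y$ be the matrix whose
columns are the complexes. We have $N=YA$. The {\em deficiency} is
$\mbox{rank}(A)-\mbox{rank}(N)\geq 0$.

\medskip

Rates are constant throughout: an enabled transition $t$ fires at rate
$\kappa_t>0$. We write $u^x=\prod_p u_p^{x_p}$. The {\em linear traffic
equations (LTE)} are the balance equations of the Markov process on the
reaction graph with rates $\kappa_t$. For a WR net, they have a strictly
positive solution $y$, unique up to one factor per linkage class.

\begin{mythm}[\cite{Kel,Fei,HMSS}, as formulated in \cite{MN}]\label{th-known}
Consider a WR net of deficiency 0, with any rates. There is a strictly
positive vector $(u_p)_{p\in\cP}$ such that $C\mapsto u^C$ solves the LTE and
$M\mapsto u^M$ is an invariant measure of the marking process.
\end{mythm}

The marking process is then irreducible with bounded rates. So it is ergodic
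if and only if the {\em normalising constant}
\[
Z=\sum_{M\in\cR(M_0)}u^{M-M_0}
\]
is finite, in which case $1/Z$ is the stationary probability of $M_0$. In
algorithmic statements, rates are rational, and rates and markings are written
in binary.

\begin{mylem}\label{le-sum}
Let $L$ be a subgroup of $\Z^\cP$ and set $L^+=L\cap\N^\cP$. Assume that
$M_0+L^+\subset\cR(M_0)\subset M_0+L$. Then $Z<\infty$ if and only if $u^x<1$
for all non-zero $x\in L^+$.
\end{mylem}

\begin{proof}
For necessity, sum over the markings $M_0+kx$, $k\in\N$. Conversely, by
Dickson's Lemma, $L^+\setminus\{0\}$ has finitely many minimal elements, and
they generate the monoid $L^+$. Likewise $(M_0+L)\cap\N^\cP$ is a finite union
of translates of $L^+$. So $Z$ is bounded by a finite sum of products of
convergent geometric series.
\end{proof}

\subsection{Free choice and asymmetric choice}

A net is {\em non-weighted} if its bags lie in $\{0,1\}^\cP$. We then view
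them as sets. Let $p^\bullet$ be the set of transitions whose input bag
contains $p$. A {\em generalized state machine (GSM)} is a non-weighted net
whose bags have at most one element.

\begin{mydef}[Asymmetric choice]
A non-weighted net is {\em free-choice} if
$p^\bullet\cap q^\bullet\neq\emptyset$ implies $p^\bullet=q^\bullet$. It is
{\em asymmetric choice (AC)} if, for all places $p,q$,
\begin{equation}\label{eq-ac}
p^\bullet\cap q^\bullet\neq\emptyset\ \implies\
p^\bullet\subset q^\bullet\ \mbox{ or }\ q^\bullet\subset p^\bullet\:.
\end{equation}
It is {\em $k$-AC} if there is a set $X$ of at most $k$ {\em exempted} places
such that \eqref{eq-ac} holds for all $p,q\notin X$.
\end{mydef}

\subsection{Walkers}

Our proofs replace the net by a single walker who picks up and drops tokens.

\begin{mydef}[Walker]
A {\em labelled graph} is a finite directed graph $G=(V,E)$, with loops and
parallel arcs allowed, together with a root $\rho\in V$ and a labelling
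$\lambda:E\rightarrow\cP$. A {\em configuration} is a pair
$(v,F)\in V\times\N^\cP$, where $v$ is the position of the walker. The walker
may cross an arc $e$ {\em backward}, from head to tail, which adds
$\lambda(e)$ to $F$. If $F\geq\lambda(e)$, it may cross $e$ {\em forward},
which subtracts $\lambda(e)$.
\end{mydef}

Every move can be undone, so reachability between configurations is an
equivalence relation, denoted by $\approx$. Let $W(M)$ be the set of vertices
which can be visited from $(\rho,M)$. We write $G[W]$ for the subgraph induced
by $W$.

For $c\in\Z^E$, let $\partial c\in\Z^V$ be the inflow minus the outflow, and
set $\lambda(c)=\sum_e c_e\lambda(e)$. We call $c$ a {\em flow to $v$} if
$\partial c=\one_v-\one_\rho$, and a {\em circulation} if $\partial c=0$. No
sign is imposed on $c$. The {\em crossing vector} $c$ of a walk from
$(\rho,M)$ to $(v,F)$ counts forward minus backward crossings. It is a flow to
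$v$, and $F=M-\lambda(c)$.

\paragraph{From nets to graphs.}

Consider a WR net, possibly weighted, with a total order on its places. Write
each complex as a non-decreasing word over $\cP$. The prefixes of these words,
viewed as vectors of $\N^\cP$, are the nodes of a tree, with arcs
$n\rightarrow n+p$ labelled by $p$. In this tree, merge the complexes of each
linkage class into one vertex, keeping all the arcs. The result is the {\em
graph of the net}. Its vertices are sets of nodes, and $\rho$ is the one
containing the empty word.

\begin{mylem}\label{le-walker}
Let $v,v'$ be vertices, and let $n\in v$ and $n'\in v'$. Then
$(v,F)\approx(v',F')$ if and only if $F+n\sim F'+n'$. In particular,
$M\sim M'$ if and only if $(\rho,M)\approx(\rho,M')$.
\end{mylem}

\begin{proof}
By weak reversibility, the class of $F+n$ does not depend on the choice of
$n\in v$. Crossing the arc $n\rightarrow n+p$ preserves this class, since
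$F+n=(F-p)+(n+p)$. Conversely, following the branch from $n$ to the root shows
that $(v,F)\approx(\rho,F+n)$ for all $n\in v$. The two bags of a transition
$t$ lie in the same vertex, so $(\rho,F+I(t))\approx(\rho,F+O(t))$. These two
facts give the converse.
\end{proof}

For a $k$-AC net, we always order the places outside $X$ by non-increasing
$|p^\bullet|$, and we put the places of $X$ last.

\begin{mylem}\label{le-once}
In the graph of a WR and $k$-AC net, each place $p\notin X$ labels exactly one
arc.
\end{mylem}

\begin{proof}
Let $C,C'$ be complexes containing $p$. By weak reversibility, $C=I(t)$ and
$C'=I(t')$ for some transitions $t,t'$. Let $q\in C$ precede $p$. Then
$q\notin X$, $t\in p^\bullet\cap q^\bullet$ and
$|q^\bullet|\geq|p^\bullet|$. So $p^\bullet\subset q^\bullet$, and $q\in C'$.
By symmetry, $p$ is preceded by the same prefix in $C$ and in $C'$.
\end{proof}

\paragraph{From graphs to nets.}

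Let $G$ be a labelled graph in which parallel arcs have distinct labels. The
places of the net $\cN(G)$ are the labels, together with one place $r_v$ per
vertex $v$. Each arc $e$ from $v$ to $w$ yields two transitions
\[
r_v+\lambda(e)\ \rightleftarrows\ r_w\:.
\]
The marking $r_v+F$ evolves exactly as the configuration $(v,F)$. The net
$\cN(G)$ is symmetric and non-weighted. It satisfies \eqref{eq-ac} once the
labels used more than once are exempted. Indeed, the sets $r_v^\bullet$ are
disjoint, and the labels used once give disjoint singletons $p^\bullet$.

Given positive numbers $u_p$ indexed by the labels, the {\em associated rates}
are 1 for a forward crossing, and $u_{\lambda(e)}$ for the backward crossing
of $e$. By detailed balance, $r_v+F\mapsto u^F$ is then an invariant measure.

\section{Asymmetric choice nets and product form}

\subsection{The largest class in which weak reversibility suffices}

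Being free-choice is a condition on input bags only. It ignores empty bags,
and it survives the deletion of places. We consider all the conditions having
these features.

\begin{mydef}[Choice class]
A class $\cK$ of non-weighted nets is a {\em choice class} if the following
holds. Let a net of $\cK$ have places $\cP$ and input bags $I(t)$, $t\in\cT$,
and let $Q\subset\cP$. Then $\cK$ contains every non-weighted net with places
$Q$ whose non-empty input bags are all of the form $I(t)\cap Q$.
\end{mydef}

Free-choice nets form a choice class. So do AC nets, because \eqref{eq-ac}
fails exactly when three input bags meet $\{p,q\}$ in $\{p\}$, $\{q\}$ and
$\{p,q\}$.

\begin{mythm}\label{th-largest}
For a choice class $\cK$, the following statements are equivalent:
\begin{itemize}
\item[(i)] Every net of $\cK$ is AC.
\item[(ii)] Every WR net of $\cK$ has deficiency 0.
\item[(iii)] For every WR net of $\cK$ and all rates making it ergodic, the
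stationary distribution has the form $\prod_p f_p(M_p)$ for some functions
$f_p$.
\end{itemize}
\end{mythm}

\begin{proof}
Assume (i) and take a WR net of $\cK$. By Lemma~\ref{le-once}, a non-empty
complex is determined by its last letter. So the non-empty complexes form a
triangular family, and are linearly independent. If $Nx=YAx=0$, then $Ax$
vanishes on all non-empty complexes. The coordinates of $Ax$ sum to 0, so
$Ax=0$. This proves (ii). Theorem~\ref{th-known} shows that (ii) implies
(iii).

Assume that (i) fails, so that \eqref{eq-ac} fails for two places $p,q$ of a
net of $\cK$. Then $\cK$ contains the symmetric net
\begin{equation}\label{eq-cex}
\emptyset\rightleftarrows q\:,\qquad \emptyset\rightleftarrows p\:,\qquad
q\rightleftarrows p+q\:.
\end{equation}
Give rate 1 to the three left-to-right transitions, and rates $2,3,1$
respectively to their reverses. The state space is $\N^2$. The process $M_q$
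is an $M/M/1$ queue of load $1/2$, and $M_p$ is dominated by one of load
$2/3$, so the net is ergodic. Suppose that its stationary distribution is
$f(M_p)g(M_q)$. Then $g(j)$ is proportional to $2^{-j}$, and the terms coming
from $\emptyset\rightleftarrows q$ cancel in every balance equation. The
equations at $(M_p,M_q)=(0,0)$ and $(0,1)$ become $f(0)=3f(1)$ and
$2f(0)=4f(1)$. Since $f(0)\neq0$, this is a contradiction.
\end{proof}

\subsection{Markings are flows}

When all the labels are distinct, we identify each arc with its label. The
walker then updates a flow by dragging a defect along the graph, as in the
worm algorithms of statistical physics~\cite{PS}.

\begin{mylem}\label{le-flows}
Assume that all the labels of $G$ are distinct. Then $W=W(M_0)$ is the set of
vertices joined to $\rho$ by a path whose forward arcs, when the path is read
from $\rho$, are marked in $M_0$. Moreover, $(v,F)\approx(\rho,M_0)$ if and
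only if $v\in W$ and $M_0-F$ is a flow to $v$ supported by $G[W]$.
\end{mylem}

\begin{proof}
Let $U$ be the set of vertices joined to $\rho$ by such a path. The path may
be taken elementary, and the walker can then follow it. No arc enters $U$, and
the arcs leaving $U$ are unmarked, so the walker cannot leave $U$. Hence
$U=W$. Considering the crossing vector, we get the ``only if'' part.

Conversely, decompose the flow $M_0-F$ into elementary cycles and an
elementary path from $\rho$ to $v$, each of which crosses its arcs in the
direction given by the sign of the flow. If we subtract these pieces from
$M_0$ one at a time, each coordinate varies monotonically, so it stays
non-negative.

Suppose that the walker has reached $(\rho,M)$, and let $\gamma$ be the next
cycle. We have $W(M)=W$. Take a shortest path from $\rho$ to a vertex of
$\gamma$ among those whose forward arcs are marked in $M$. It has no arc in
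common with $\gamma$. So the walker can follow it, go around $\gamma$, and
retrace it, ending in $(\rho,M-\gamma)$. Once all the cycles are subtracted,
it follows the path to $v$.
\end{proof}

\begin{mythm}\label{th-flows}
Consider a WR and AC net with graph $G$, and set $W=W(M_0)$. Then
\[
\cR(M_0)=\bigl\{M\in\N^\cP:\ M-M_0\mbox{ is a circulation supported by }
G[W]\bigr\}\:.
\]
With $u$ as in Theorem~\ref{th-known}, the net is ergodic if and only if
$\prod_{p\in\gamma}u_p<1$ for every elementary directed circuit $\gamma$ of
$G[W]$.
\end{mythm}

\begin{proof}
The first claim follows from Lemmas~\ref{le-walker}, \ref{le-once} and
\ref{le-flows}. The second one follows from Lemma~\ref{le-sum}, since the
non-negative circulations are the sums of elementary directed circuits.
\end{proof}

If the net is live, then every complex can be covered, so $W=V$. The linear
invariants $\partial M=\partial M_0$ then characterize the reachable markings.

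\begin{myeg}
Let $G$ be the complete directed graph on $n\geq2$ vertices, with distinct
labels. The AC net $\cN(G)$ has $n^2$ places. Start it from $r_\rho$, with the
rates associated with $(u_e)_e$. Let $L$ be generated by the columns of its
matrix $N$. Then $L^+$ consists of the non-negative circulations of $G$. By
Lemmas~\ref{le-flows} and \ref{le-sum}, the net is ergodic if and only if
$\prod_{e\in\gamma}u_e<1$ for every elementary circuit $\gamma$ of $G$. There
are at least $(n-1)!$ such conditions, and none is redundant: take $u_e=1$ on
$\gamma$ and $u_e=1/2$ elsewhere. An open Jackson network has only one
stability condition per queue.
\end{myeg}

\subsection{Asymmetric choice nets are not Jackson networks}

The normalising constant of a closed Jackson network can be computed in time
polynomial in its size and in the number of customers~\cite{Buz}. By
\cite{MN}, this carries over to bounded WR free-choice nets. Neither this
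algorithm nor the reduction behind it extends to AC nets, in the following
sense.

\begin{mythm}\label{th-perm}
Consider AC nets which are symmetric, live and safe.
\begin{itemize}
\item[(i)] Computing $Z$ is \#P-hard under Turing reductions, even with all
rates in $\{1,2\}$.
\item[(ii)] For every $n\geq2$, there is such a net with $O(n^2)$ places for
which every GSM with an isomorphic marking graph has at least $n!$ places.
\end{itemize}
\end{mythm}

The nets below are relatives of the Markov chain on perfect and near-perfect
matchings studied in \cite{JS}.

\begin{proof}
Let $H$ be a simple bipartite graph with sides $S,S'$, given with a perfect
matching $\mu$. Computing the number $m$ of its perfect matchings is
\#P-hard~\cite{Val}. Orient the edges from $S$ to $S'$. Add two vertices
$\rho,\sigma$, and an arc from each vertex of $S\cup\{\rho\}$ to $\sigma$. Let
$G$ be this graph, with distinct labels. Let $F_0$ consist of $\mu$ and the
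arc $\rho\rightarrow\sigma$. Consider the AC net $\cN(G)$, started from
$r_\rho+F_0$, and let $\cR$ be its set of reachable markings.

The walker can go to $\sigma$, then to any vertex of $S$, then along $\mu$ to
any vertex of $S'$. So every arc can be crossed backward and then forward, and
the net is live. By Lemma~\ref{le-flows}, $\cR$ consists of the markings
$r_v+F$ with $\partial F=\partial F_0+\one_\rho-\one_v$. The inflow of $F$ at
a vertex of $S'\cup\{\sigma\}$ is thus at most 1, so the net is safe. For
$v=\rho$, the condition says that $F$ is a perfect matching of $G$. Such a
matching contains $\rho\rightarrow\sigma$, so there are exactly $m$ of them.

\medskip

(i) If all the rates are 1, the normalising constant is $Z=|\cR|$. Now give
rate 2 to the move from $\sigma$ to $\rho$. By detailed balance, the markings
with $v=\rho$ get twice the weight of the others, and the constant becomes
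$Z'=m+(|\cR|-m)/2$. Hence $m=2Z'-Z$.

\medskip

(ii) Take $H=K_{n,n}$, and view the marking graph $\Gamma$ as undirected. It
has at least $n!$ nodes. It is not a path, since a marking with $v=\sigma$ has
$n+1$ neighbours. It has no cycle of length 4. Indeed, four moves which
restore a marking cross each arc equally often in both directions. So they use
at most two arcs, which form a tree, and two consecutive moves cancel.

Consider a GSM with the same marking graph, and remove the transitions which
never fire. No input bag is empty, since $\Gamma$ is finite. Each firing can
be undone in one step, so the GSM is symmetric. Its tokens therefore move
along the edges of an undirected graph on the places, and each component with
an edge carries a token. If there are two such components, or one with at
least three places and two tokens, then two tokens can cross two different
edges independently. This gives a cycle of length 4. A single component with
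two places makes $\Gamma$ a path. So only one token ever moves, and there are
at least $|\cR|\geq n!$ places.
\end{proof}

\section{Beyond asymmetric choice}

The net \eqref{eq-cex} is 1-AC and has deficiency 1. From now on, deficiency 0
is therefore an additional assumption.

\subsection{One exempted place}

\begin{mythm}\label{th-one}
For WR and 1-AC nets, reachability is decidable in polynomial time. If
furthermore the deficiency is 0, ergodicity is decidable in polynomial time.
\end{mythm}

The exempted place $z$ may label many arcs, and acts as a reserve of energy.
The proof of Lemma~\ref{le-flows} no longer works, as the walker may run out
of energy in the middle of a cycle. We show instead that a walker which can
visit every vertex can also reach the flow of maximal energy. The argument
uses the reduced costs of minimum cost flow theory.

\medskip

We state this for a general rooted directed graph with integer bounds
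$\alpha_e\leq\beta_e$ on the arcs. A {\em state at $v$} is a flow $c$ to $v$
with $\alpha\leq c\leq\beta$. Two states $c$ and $c+\one_e$ are {\em adjacent}
if $c$ is at the tail of $e$.

\begin{mylem}\label{le-climb}
Let $(g_e)_e$ be real numbers which are linearly independent over $\Q$, and
let $\theta$ be real. Let $K$ be a connected component of the set of states
satisfying $\langle g,c\rangle>\theta$. Assume that $K$ contains a state at
every vertex. Then, for every $v$, the state which maximizes
$\langle g,c\rangle$ among {\em all} the states at $v$ belongs to $K$.
\end{mylem}

\begin{proof}
Let $c^v$ maximize $\langle g,c\rangle$ among the states of $K$ at $v$, and
set $\varphi(v)=\langle g,c^v\rangle$. For an arc $e$ from $a$ to $b$, set
\[
s_e=\varphi(a)+g_e-\varphi(b)\:.
\]
We may reverse an arc, replacing $c_e$, $g_e$, $[\alpha_e,\beta_e]$ by
$-c_e$, $-g_e$, $[-\beta_e,-\alpha_e]$. This changes the sign of $s_e$ and
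does not affect the statement. So we assume that $s_e\geq0$ for all $e$. Call
$e$ {\em tight} if $s_e=0$.
\begin{itemize}
\item If $e$ is tight, then $c^b=c^a+\one_e$, by linear independence.
\item If $e$ is not tight, then $c^a_e=\beta_e$. Otherwise $c^a+\one_e$ would
be a state at $b$, adjacent to $c^a$, with value
$\varphi(a)+g_e>\varphi(b)>\theta$. It would belong to $K$, against the choice
of $c^b$.
\end{itemize}
Let $V_1,\dots,V_m$ be the vertex sets of the connected components of the
graph of tight arcs. By the first point, the states $c^v$, $v\in V_i$, agree
on all the non-tight arcs. By the second point, they equal $\beta_e$ on each
non-tight arc $e$ with tail in $V_i$. Take $v\in V_i$ and sum $\partial c^v$
over $V_i$:
\[
1-\one_{\{\rho\in V_i\}}
=\sum_{e\ \mathrm{enters}\ V_i}c^v_e-\sum_{e\ \mathrm{leaves}\ V_i}c^v_e
\ \leq\ \sum_{e\ \mathrm{enters}\ V_i}\beta_e-\sum_{e\ \mathrm{leaves}\ V_i}\beta_e\:.
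\]
Summing over $i$, we get $m-1\leq0$. So $m=1$, and $c^v_e=\beta_e$ for every
vertex $v$ and every non-tight arc $e$.

Now let $c$ be any state at $v$. Since $c-c^v$ is a circulation,
\[
\langle g,c-c^v\rangle=\langle s,c-c^v\rangle
=\sum_{e\ \mathrm{not\ tight}}s_e(c_e-\beta_e)\leq0\:.
\]
So $c^v$ is the maximizer, which is unique by linear independence.
\end{proof}

Let $G$ be the graph of a WR and 1-AC net. By Lemma~\ref{le-once}, the only
label which may be repeated is $z$. Let $W$ be a set of vertices containing
$\rho$. We say that $M$ {\em explores} $W$ if every vertex of $W$ can be
visited from $(\rho,M)$ by a walk inside $G[W]$. In particular, $M$ explores
$W(M)$. Set
\[
L(W)=\bigl\{\lambda(c):\ c\mbox{ is a circulation of }G[W]\bigr\}\:.
\]

\begin{myprop}\label{pr-one}
Assume that $M$ explores $W$.
\begin{itemize}
\item[(i)] If $M'$ explores $W$ and $M-M'\in L(W)$, then $M\sim M'$.
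\item[(ii)] Let $v\in W$. The supremum of $F_z$ over the configurations
$(v,F)$ reached from $(\rho,M)$ inside $G[W]$ equals the supremum of
$\varepsilon(c)=M_z-\lambda(c)_z$ over the flows $c$ to $v$ in $G[W]$ such
that
\begin{equation}\label{eq-cap}
c_e\leq M_{\lambda(e)}\quad\mbox{whenever }\lambda(e)\neq z\:.
\end{equation}
\end{itemize}
\end{myprop}

\begin{proof}
Fix an integer $B$. Define the states of $G[W]$ by the bounds \eqref{eq-cap}
and $|c_e|\leq B$. A state $c$ at $v$ with $\varepsilon(c)\geq0$ represents
the configuration $(v,M-\lambda(c))$, and two adjacent such states represent a
legal move. Choose $g_e=-\one_{\{\lambda(e)=z\}}+\eta_e$, linearly independent
over $\Q$, with $B\sum_e|\eta_e|<1/2$. Set $\theta=-M_z-1/2$. As $\varepsilon$
is integer valued, a state satisfies $\langle g,c\rangle>\theta$ if and only
if $\varepsilon(c)\geq0$. For the same reason, the state at $v$ which
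maximizes $\langle g,c\rangle$ also maximizes $\varepsilon$.

Since $M$ explores $W$, for $B$ large enough the component $K$ of the state 0
contains a state at every vertex. By Lemma~\ref{le-climb}, it contains a state
maximizing $\varepsilon$ at $v$. Letting $B$ grow gives one inequality in
(ii). The other one holds because crossing vectors satisfy \eqref{eq-cap}.

For (i), write $M-M'=\lambda(c')$ with $c'$ a circulation of $G[W]$. For $B$
large enough, $c'$ is a state at $\rho$ representing $(\rho,M')$, and its
component $K'$ contains a state at every vertex. By Lemma~\ref{le-climb}, both
$K$ and $K'$ contain the maximizer at $\rho$. So $K=K'$ and
$(\rho,M)\approx(\rho,M')$. We conclude with Lemma~\ref{le-walker}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-one}]
A suitable place $z$ is found by trying all the places.

\medskip

{\em Reachability.} By Lemma~\ref{le-walker} and
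Proposition~\ref{pr-one}(i),
\[
M\sim M'\quad\Longleftrightarrow\quad
W(M)=W(M')\ \mbox{ and }\ M-M'\in L(W(M))\:.
\]
The last condition is a system of linear equations over $\Z$, which is
solvable in polynomial time~\cite{Sch}. It remains to compute $W(M)$.

Start from $W=\{\rho\}$, and suppose that $M$ explores $W$. Consider a move
from $v\in W$ to $w\notin W$. If it is backward, it can be performed after a
walk in $G[W]$. If it is forward with label $p\neq z$, this is so if and only
if $M_p\geq1$. If it is forward with label $z$, this is so if and only if the
supremum in Proposition~\ref{pr-one}(ii) is at least 1. That supremum,
possibly infinite, is the value of a linear program with a totally unimodular
matrix, so it is computable in polynomial time~\cite{Sch}. If some move passes
the test, then $M$ explores $W\cup\{w\}$, and we iterate. Otherwise the walker
cannot leave $W$, and $W=W(M)$.

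\medskip

{\em Ergodicity.} Set $W=W(M_0)$ and $L=L(W)$. For $x\in L^+$, the marking
$M_0+x$ explores $W$, so it is reachable by Proposition~\ref{pr-one}(i). By
Lemma~\ref{le-sum}, we have to decide whether $u^x<1$ for all non-zero
$x\in L^+$.

Let $D$ be the directed graph on $W$ whose arcs are the backward crossings in
$G[W]$, together with the forward crossings labelled $z$. For a closed walk
$\gamma$ of $D$, let $x_\gamma\in L$ be its total effect on the tokens, and
let $h(\gamma)$ be the $z$-coordinate of $x_\gamma$. The other coordinates are
non-negative. So $L^+$ contains the vectors
\begin{equation}\label{eq-gen}
x_\gamma\quad\bigl(h(\gamma)\geq0\bigr)\:,\qquad
|h(\gamma')|\,x_\gamma+h(\gamma)\,x_{\gamma'}\quad
\bigl(h(\gamma)>0>h(\gamma')\bigr)\:,
\end{equation}
where $\gamma,\gamma'$ are closed walks of length at most $|W|$. Conversely,
let $x=-\lambda(c)\in L^+$, with $c$ a circulation. Then $c_e\leq0$ whenever
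$\lambda(e)\neq z$. So $x$ is a sum of effects of elementary circuits of $D$,
whose values of $h$ have a non-negative sum. Compensating the negative values
with positive ones, we write a positive multiple of $x$ as a sum of vectors
\eqref{eq-gen}. It is therefore enough to test the non-zero vectors
\eqref{eq-gen}.

Define the {\em type} of $\gamma$ as the integer $h(\gamma)$, together with
one bit telling whether $\gamma$ uses a label other than $z$. There are
$O(|W|)$ types. They determine the coefficients in \eqref{eq-gen}, and whether
the vector is zero. So we only need the maximum of $u^{x_\gamma}$ for each
type.

To work with rational numbers, compute a positive rational solution $y$ of the
LTE, and set $y_n=1$ for the nodes $n$ which are not complexes. Give weight
$y_{n+p}/y_n$ to the backward crossing of $n\rightarrow n+p$, and the inverse
weight to the forward crossing. The ratio $y_n/u^n$ is constant on each vertex
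of $G$, so the product of the weights along a closed walk $\gamma$ is
$u^{x_\gamma}$. The maxima are now obtained in polynomial time, by dynamic
programming over the endpoints, the length and the type of a walk.
\end{proof}

\subsection{Two exempted places}

\begin{mythm}\label{th-two}
Consider 2-AC nets which are symmetric, have deficiency 0, and have at most
two places in each bag. For these nets, reachability is EXPSPACE-complete.
Ergodicity is EXPSPACE-hard, even with all rates in $\{1/2,1\}$.
\end{mythm}

We use the following known results. For symmetric nets, reachability is
EXPSPACE-complete~\cite{MM}. So is coverability, which asks whether some
reachable marking is at least a given vector~\cite{MM,KM}.

The task is to let an arbitrary walker share each of its labels between many
arcs, while only two labels are actually repeated. These two labels will hold
a return address. Storing a control state in counters goes back to Hopcroft
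and Pansiot~\cite{HP}. Recording a history, and erasing it by running
backward, is an idea of Bennett~\cite{Ben}. Places are also added to obtain
deficiency 0 in \cite{HMN}, in a different way.

\begin{proof}
Only hardness has to be proved. Take a coverability instance for a symmetric
net, with initial marking $M$. We may assume that the target is a complex $C$,
by linking it to a new place with two opposite transitions. We may also assume
that all the weights are at most 2. For this, replace each place $p$ by places
$p_0,p_1,\dots$, where $p_i$ stands for $2^i$ tokens, add the transitions
$2p_i\rightleftarrows p_{i+1}$, and write the bags in binary.

The graph $G$ of this net has polynomial size. Let $f$ be its vertex
containing $C$. By Lemma~\ref{le-walker}, $C$ can be covered if and only if
$f$ can be visited from $(\rho,M)$.

\medskip

{\em Construction.} Number the arcs of $G$ from 1 to $m$. The graph $G'$
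contains the vertices of $G$, which we call {\em old}, but none of its arcs.
For each label $p$ of $G$, it has two new vertices and an arc
$p^-\rightarrow p^+$ labelled $p$.

A {\em corridor of address $a$} from an old vertex $v$ to a vertex $p^\pm$
consists of:
\begin{itemize}
\item a path $x_0\leftarrow x_1\leftarrow\cdots\leftarrow x_m=p^\pm$, where
$x_0,\dots,x_{m-1}$ are new, with $a$ arcs labelled $z$ and $m-a$ arcs
labelled $\bar z$;
\item a {\em door}, made of two arcs $v\rightarrow x_0$ and
$x_0\rightarrow v$, each with a new label of its own.
\end{itemize}
Here $z,\bar z$ are two new labels, common to all the corridors. If the arc
number $a$ of $G$ goes from $v$ to $w$ and has label $p$, we build two
corridors of address $a$, one from $v$ to $p^-$ and one from $w$ to $p^+$.
Finally, we add a loop at $f$ with a new label $b$.

Consider $\cN(G')$ with initial marking $M_0=r_\rho+M$. Only $z$ and $\bar z$
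are repeated, so the net is 2-AC. If we remove the doors and the loop from
$G'$, we are left with a forest. It consists of the old vertices, now
isolated, and of one tree $T_p$ for each label $p$ of $G$.

\medskip

{\em The deficiency is 0.} Take a vanishing linear combination of the columns
of $N$ corresponding to forward crossings. The coordinates $r_v$ show that its
coefficients form a real circulation of $G'$. This circulation vanishes on the
doors and on the loop, since their labels are used once. So it is supported by
a forest, and is zero. Hence $\mbox{rank}(N)$ is the number of arcs of $G'$.
The columns of $A$ come in opposite pairs, one pair per arc, so
$\mbox{rank}(A)\leq\mbox{rank}(N)$.

\medskip

{\em The vertex $f$ can be visited in $G'$ if and only if it can in $G$.} A
door can always be passed in either direction, by crossing one of its arcs
backward. To imitate a crossing of the arc $a$ of $G$, with label $p$, the
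walker follows one corridor of address $a$ and collects $az+(m-a)\bar z$. It
crosses the arc labelled $p$, and spends these tokens in the other corridor of
address $a$. So every walk of $G$ can be imitated.

Conversely, consider a walk in $G'$ up to its first visit to $f$. We prove by
induction that, at each visit to an old vertex, $z$ and $\bar z$ are empty,
and the configuration restricted to the labels of $G$ is reachable in $G$.
Between two consecutive such visits, the walker enters a tree $T_p$ through a
door of some address $a$, stays in $T_p$, and leaves through a door of some
address $a'$. Since $T_p$ is a tree, the crossing vector of this stay is that
of the elementary path between the two doors. So $z$ varies by $a-a'$, and
$\bar z$ by $a'-a$. Both were empty, which forces $a=a'$. If the two doors are
the same, the restricted configuration has not changed. Otherwise it has
changed exactly as in a crossing of the arc $a$ of $G$. This crossing is
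legal, because its result is non-negative.

\medskip

{\em Reachability.} If $f$ can be visited, the walker can go there, cross the
loop backward $j$ times, and undo its walk to $f$. So $M_0+jb$ is reachable
for all $j\geq0$. If $f$ cannot be visited, then $b$ remains empty. Hence
$M_0+b$ is reachable if and only if $C$ can be covered.

\medskip

{\em Ergodicity.} Set $u=1/2$ on the $4m$ door labels and $u=1$ on the other
labels, and take the associated rates. If $f$ can be visited, each marking
$M_0+jb$ contributes 1 to $Z$, so $Z=\infty$.

Otherwise the loop is never crossed. A reachable configuration is then
determined by the position of the walker and the tokens on the door labels.
Indeed, these data give the divergence $\partial c$ of the crossing vector and
its values outside a forest, hence the whole vector. If $V'$ is the vertex set
of $G'$, we get
\[
Z\ \leq\ |V'|\,\Bigl(\sum_{j\geq0}2^{-j}\Bigr)^{4m}<\infty\:.
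\]
So the net is ergodic if and only if $C$ cannot be covered. The construction
takes polynomial time, and EXPSPACE is closed under complement.
\end{proof}

\paragraph{Roadmap.}

The table gathers the results for non-weighted WR nets with constant rates.
The last two columns assume deficiency 0. The first row follows from
\cite{MN} and the theory of Jackson networks.

\begin{center}
\begin{tabular}{l|c|c|c}
 & WR implies & reachability, & normalising constant\\
 & deficiency 0 & ergodicity & of safe nets\\ \hline
free-choice & yes & polynomial & polynomial\\
AC & yes & polynomial & \#P-hard\\
1-AC & no & polynomial & \#P-hard\\
2-AC & no & EXPSPACE-hard & \#P-hard
\end{tabular}
\end{center}

\end{document}
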